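# A Tetrachotomy for Self-Join-Free Queries with Negation under Annotated Bidirectional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotated bidirectional dependencies (abds) were introduced by Onet as a closed-world mapping language for data exchange. For mappings of annotation density 1 he found several tractable query classes, and a coNP-complete conjunctive query with negation. We ask which queries with negation have computable certain answers at all. For self-join-free conjunctive queries with safe negation we give a complete answer. The worst-case data complexity over density-1 mappings with safe equality dependencies is polynomial, coNP-complete, EXPTIME-complete or undecidable, and the case can be read off the query. The query ∃x∃y A(x) ∧ B(y) ∧ ¬N(x,y) is undecidable for one fixed abd. The query ∃x∃y R(x,y) ∧ ¬S(x,y) is EXPTIME-complete for another, which gives an unconditional negative answer to Onet's question on queries with one positive atom. The lower bounds also hold for a single tgd under the inference-based semantics.

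## 1 Introduction

In data exchange, a mapping associates a set of target instances, called solutions, with each source instance. A target query is answered by its *certain answers*, those returned in every solution [7]. The original open-world semantics behaves poorly for queries with negation, and several closed-world semantics have been proposed in its place.

Onet [17] proposed the inference-based semantics and the ABD-semantics. Both rest on two requirements. Every target fact must be inferred from the source by a dependency, and the inferred facts must not combine into a match that the source does not support. The well-behaved mappings are those of *annotation density* 1, in which no annotated relation symbol is used twice. For these he gives a polynomial-size table representing the solutions, intended as a basis for answering first-order queries. His strongest lower bound for query answering is coNP-hardness.

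To see what negation does in this setting, take his mapping from projects and employees to cost centers, and add a list of approved centers:

$$P(p,e)\leftrightarrow \exists c\; PC(p,c)\wedge CE(c,e),\qquad List(c)\leftrightarrow Approved(c).$$

Consider the query "*Is some project financed by a center that is not approved?*" If the list has k entries, the query fails in some solution exactly when P is a union of at most k Cartesian products. This is hard to test, but the search is finite because the source determines *Approved*.

Now suppose that the negated relation also receives existential values. To falsify the query we may add facts to it. Each new fact must be inferred, so it brings the rest of a right-hand side with it, and this can make the query true again. Nothing evidently bounds this process. So for which queries can the certain answers be computed at all?

**Contributions.** We classify the self-join-free conjunctive queries with safe negation by their worst-case data complexity over density-1 mappings with safe equality dependencies (Theorem 1). Decidability is guaranteed exactly when any two quantified variables that share a negated atom also share a positive atom. The decidable queries split into a polynomial, a coNP-complete and an EXPTIME-complete class.

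The lower bounds use one abd with one source atom, and they carry over to the inference-based semantics. The upper bounds allow self-joins. In them, a fact counts as inferred when it lies in a match of a right-hand side; Remark 1 compares this with Onet's wording.

Onet left open whether queries with one positive atom are always tractable. One of them turns out to be EXPTIME-complete, hence provably outside P. We also show that his second parameter, the *annotation cardinality*, can determine decidability. For density-1 mappings without equality dependencies, a three-atom query is in coNP at cardinality 1 and can be undecidable at cardinality 2.

**Organization.** Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 presents the classification, and Section 5 treats cardinality. Appendix A develops the tools for the upper bounds. Appendix B contains the proofs of the main results.

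## 2 Preliminaries

**Databases.** An instance is a finite set of facts over an infinite set of constants, and dom(I) is the set of constants in I. Relation symbols have positive arity. An *annotated instance* K uses symbols Rⁱ, where i is an integer. Erasing the annotations gives the instance |K|. A *match* of a conjunction of atoms in an instance is an assignment that sends each atom to a fact.

**Schema mappings.** An *abd* ξ has the form

$$\forall\bar x\,\big(\exists\bar y\;\alpha(\bar x,\bar y)\leftrightarrow\exists\bar z\;\beta(\bar x,\bar z)\big),$$

where α is a conjunction of source atoms and β is a conjunction of annotated target atoms. The variables x̄ occur on both sides and form the *frontier*. The *triggers* of ξ in a source instance I are the answers to ∃ȳ α, and Tr_ξ denotes their set. A *block* is an image h(β) of a right-hand side. We omit quantifiers, and we omit the annotation of a symbol that occurs once.

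An *aegd* is a rule γ → x = y, where γ is a conjunction of annotated target atoms containing x and y. It is *safe* if each variable repeated in γ occurs only at positions of annotated symbols where no abd has an existential variable. A *mapping* Σ is a finite set of abds and safe aegds, without constants.

The *density* of Σ is the largest number of occurrences of one annotated symbol in its abds. Its *cardinality* is the largest number of different annotations of one relation symbol there.

**Definition 1.** An annotated instance K is an *annotated solution* for I and Σ if:

- **(S1)** for each abd ξ, the frontier tuples of the matches of its right-hand side in K are exactly the tuples of Tr_ξ;
- **(S2)** K is a union of blocks;
- **(S3)** K satisfies the aegds.

The solutions under the *ABD-semantics* are the instances |K|.

*Remark 1.* Onet words (S2) differently: each fact must lie in some K′ ⊆ K that is a minimal model of the dependencies for some I′ ⊆ I. This implies (S2), since a fact in no block can be deleted from a model.

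The converse holds when the density is 1 and no left-hand side repeats a relation symbol. Given a block of K, let I′ be one image of the left-hand side that yields its trigger. Then I′ has at most one fact per relation, so each abd has at most one trigger in I′. The given block, with one block of K for each other trigger, is a minimal model. All mappings in our lower bounds are of this kind. For other mappings, our upper bounds refer to Definition 1.

An abd is *simple* if it has density 1 and the form P(x̄) ↔ ∃z̄ β(x̄,z̄), where x̄ has no repetitions and z̄ is nonempty.

**Queries.** A CQ¬ query is an existentially quantified conjunction of atoms and negated atoms, possibly with free variables. Negation is *safe*: every variable occurs in a positive atom. Queries contain no constants, whose role can be played by free variables. A query is *self-join-free* if no relation symbol occurs in it twice. We write Q⁺ for the conjunction of the positive atoms of Q. For fixed Σ and Q we study the following problem.

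> PROBLEM: EVAL(Σ,Q)
>
> INPUT: A source instance I and a tuple t̄ over dom(I).
>
> QUESTION: Is t̄ ∈ Q(J) for every solution J for I and Σ?

A *counter-model* is an annotated solution K with t̄ ∉ Q(|K|).

## 3 On negation in data exchange

For source-to-target tgds, first-order queries are in coNP under Libkin's closed-world semantics [13] and under the supported semantics of Calautti et al. [5]. Libkin and Sirangelo [14] mix open and closed positions, and obtain a coNP, coNEXPTIME and undecidable trichotomy for the class of all first-order queries. Under the GCWA\*-semantics, Hernich [10] proves coNP-hardness for an existential query and undecidability for a query with a universal quantifier. Arenas et al. [1] study non-monotone queries under bidirectional constraints, where target facts need not be inferred.

The closest results come from reasoning under constraints. Benedikt et al. [3] show that query answering with closed relations and guarded-negation constraints is EXPTIME-complete in data complexity. We use their upper bound. Safe negation causes undecidability over lightweight ontologies [9], and Marcinkowski and Ostropolski-Nalewaja [16] recently proved this for DL-Lite_core, with the query as part of the input. Adding Cartesian products to guarded rules also causes undecidability [4].

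These lower bounds have target constraints at their disposal. A density-1 abd cannot even require two existential variables to take different values, since the values of each variable can be renamed independently. Our reductions work within this limitation, and with queries of two or three atoms.

## 4 Query Answering

**Definition 2.** Two distinct quantified variables of a query form a *negated pair* if they occur together in a negated atom. The pair is *joined* if they also occur together in a positive atom.

**Theorem 1.** *Let Q be a self-join-free CQ¬ query, and let Σ range over the mappings of density 1.*

1. *If no negated atom has a quantified variable, then EVAL(Σ,Q) is always in P.*
2. *If some negated atom has a quantified variable but there is no negated pair, then EVAL(Σ,Q) is always in coNP, and is coNP-complete for some Σ.*
3. *If there are negated pairs and all are joined, then EVAL(Σ,Q) is always in EXPTIME, and is EXPTIME-complete for some Σ.*
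4. *If some negated pair is not joined, then EVAL(Σ,Q) is undecidable for some Σ.*

*In each lower bound, Σ is one simple abd of cardinality at most 2.*

*Example 1.* The following queries, with w free and the other variables quantified, illustrate the four cases.

| Query | Worst case at density 1 |
|---|---|
| R(w,x) ∧ ¬S(w) | P |
| R(x,y) ∧ ¬S(x) ∧ ¬S′(y) | coNP-complete |
| R(x,y) ∧ R′(y,z) ∧ R″(z,x) ∧ ¬S(x,y,z) | EXPTIME-complete |
| R(x,y) ∧ R′(y,z) ∧ ¬S(x,y,z) | undecidable |

### 4.1 Upper bounds

**Theorem 2.** *Let Σ be a mapping and Q a CQ¬ query, possibly with self-joins. Then EVAL(Σ,Q) is:*

- *(a) in EXPTIME if all negated pairs are joined;*
- *(b) in coNP if there is no negated pair;*
- *(c) in P if no negated atom has a quantified variable and Σ has density 1.*

Part (c) can also be obtained from Theorems 5 and 10 of [17]. The difference between (a) and (b) lies in how much a new value can be forced to remember. In case (b) it needs a bounded number of facts. In case (a) it may need one fact for each source constant, which is enough to store the tape of a machine.

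### 4.2 Lower bounds

All lower bounds come from three queries:

$$Q_1=\exists x\;R(x)\wedge\neg S(x),\qquad Q_2=\exists x\exists y\;R(x,y)\wedge\neg S(x,y),$$

$$Q_\times=\exists x\exists y\;A(x)\wedge B(y)\wedge\neg N(x,y).$$

**Proposition 1.** *EVAL(Σ,Q₁) is coNP-hard for some simple abd Σ of cardinality 1.*

**Theorem 3.** *EVAL(Σ,Q₂) is EXPTIME-hard for some simple abd Σ of cardinality 2.*

If a query has one positive atom, then all its negated pairs are joined. Together with the time hierarchy theorem, this settles the problem left open in [17].

**Corollary 1.** *For CQ¬ queries with one positive atom, EVAL(Σ,Q) is always in EXPTIME. For some such query and some Σ of density 1, it is EXPTIME-complete and therefore not in P.*

**Theorem 4.** *EVAL(Σ,Q_×) is undecidable for some simple abd Σ of cardinality 2.*

For this mapping, no algorithm obtains the certain answer to Q_× from a universal representative, or from any other table computable from the source.

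The idea is that Q_× fails when the two annotated copies of N together cover A × B. We give types to the values, and allow N¹ only between different types and N² only between equal types. The abd cannot make a value use the same type in both copies. The covering, however, forces the two typings to agree up to a permutation. Each copy must then contain every pair allowed to it, and this produces a grid.

The lower bounds need no annotations under Onet's other semantics.

**Proposition 2.** *For every simple abd there is a source-to-target tgd with one source atom whose inference-based semantics gives the same certain answers to all CQ¬ queries over the original target schema.*

## 5 Annotation Cardinality

In [17], density governs the evaluation of positive queries and cardinality governs solution checking. With negation, cardinality matters for query evaluation too. The second annotation in Theorem 4 cannot be removed.

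**Theorem 5.** *If Σ has density 1, cardinality 1 and no aegds, then EVAL(Σ,Q_×) is in coNP. It is coNP-complete for some such Σ.*

## 6 Conclusions

Density 1 keeps positive queries tractable, but it does not keep queries with one negated atom decidable. For self-join-free queries, the worst-case complexity depends only on which quantified variables occur in negated atoms and which of them meet in positive atoms. Two classifications remain open: that of queries with self-joins, and that of all self-join-free queries at cardinality 1.

## Appendix A. Counter-models

Fix Σ and Q, and let (I, t̄) be an input.

Call an aegd γ → x = y *local* if x and y share an atom of γ, and *global* otherwise. In an annotated solution, the repeated variables of γ take values in dom(I), by safety, (S1) and (S2).

Suppose that the aegd is global and that two matches g, g′ of γ agree on the repeated variables. Using g on an atom containing x, and g′ elsewhere, gives another match. Hence g(x) = g′(y) = g′(x). So only polynomially many values occur as the two sides of global aegds.

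Let D consist of dom(I) and that many further constants, at least one. Its elements are *named*, and all other values are *anonymous*. After renaming, every counter-model satisfies:

- **(S4)** in each match of the body of a global aegd, x and y take the same named value.

The guarded-negation fragment GNFO [2] is built from atoms and equalities by ∧, ∨, ∃ and guarded negation α ∧ ¬φ, where α is an atom or equality containing all free variables of φ. We use the following result.

**Fact** ([3], Theorems 4.1 and 4.2). *Fix a GNFO sentence Θ and call some of its relations visible. Given a finite instance 𝒱 of the visible relations, Θ has a model with visible part exactly 𝒱 if and only if it has a finite one. This can be decided in exponential time in 𝒱.*

**Lemma 1.** *Suppose that all negated pairs of Q are joined. There are a fixed GNFO sentence Θ and a polynomial-time computable instance 𝒱 such that the following are equivalent:*

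- *(i) there is a counter-model;*
- *(ii) there is a possibly infinite counter-model satisfying (S4);*
- *(iii) Θ has a finite model with visible part 𝒱.*

*Proof.* The visible relations are D, the inequality relation Neq on D, a cyclic permutation Next of D, each Tr_ξ and its complement over D, and a singleton for each entry of t̄. The other relations are the annotated symbols, a relation F_ξ(x̄,z̄) for each abd, and a relation G whose arity ℓ is the number of variables of Q. Call the tuples of the F_ξ *firings*. The sentence Θ says:

1. Each trigger extends to a firing, the block of each firing is present, and each annotated fact belongs to the block of a firing.
2. No match of a right-hand side has a frontier value outside D, or a frontier tuple in the complement of Tr_ξ.
3. No match of the body of a local aegd has x ≠ y. No match of the body of a global aegd has ¬D(x), ¬D(y) or Neq(x,y).
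4. Every ℓ-tuple of entries of one firing is in G. Moreover, for each position j,
$$G(\bar u)\to\exists d\,\big(D(d)\wedge G(\bar u[j:=d])\big),$$
$$G(\bar u)\wedge D(u_j)\to\exists d\,\big(Next(u_j,d)\wedge G(\bar u[j:=d])\big).$$
5. No assignment sending the free variables to t̄ satisfies Q⁺ together with G(ū_ν) ∧ ¬ν for every negated atom ν. Here ū_ν lists the variables of ν, padded by repetition, and each query atom stands for the disjunction of its annotated versions.

All negations are guarded. If a firing exists, item 4 puts into G every tuple whose anonymous entries lie in one firing.

We saw that (i) implies (ii). Given (ii), take all matches as firings and let G be the full relation. This is a model of Θ, and the Fact gives (iii).

Assume (iii), and let K be the annotated part of the model. It satisfies (S1)–(S4). To pass from item 5 to Q itself we use the conformal cover of Hodkinson and Otto [11], in the way that covers are used for clique-guarded negation in [2].

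Call a nonempty set s of anonymous values of K *bad* if no firing contains it. Bad sets have at least two elements. A *copy* of an anonymous value a is a pair (a,χ), where χ assigns a number in {1,…,|s|−1} to each bad set s containing a. Copies (a,χ) and (b,χ′) are *compatible* if a ≠ b and χ(s) ≠ χ′(s) for all bad s containing a and b.

A *lift* of a firing replaces each of its anonymous values by one copy, these copies being pairwise compatible. Let K̂ be the union of the blocks of all lifts. Let π send copies to their originals and fix D.

A firing contains at most |s|−1 elements of a bad set s. So any pairwise compatible copies of some of its values extend to a lift. In particular, every firing has a lift.

The map π is a homomorphism from K̂ to K. It sends anonymous values to anonymous values and is injective on the entries of each fact. A match violating (S1), (S3) or (S4) in K̂ would therefore project to one in K. Each trigger has a lifted block, and (S2) is clear. Thus K̂ is a finite annotated solution.

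Suppose that an assignment g witnesses t̄ ∈ Q(|K̂|). Let ν be a negated atom, and let Y be the set of anonymous entries of g(ν). Negated pairs are joined, so any two elements of Y share a fact and are compatible. If π(Y) were bad, it would receive |Y| different numbers from {1,…,|Y|−1}. So π(Y) lies in a firing, and G(πg(ū_ν)) holds.

Also πg(ν) ∉ |K|. Otherwise a firing producing this fact would have a lift through Y, and that lift would produce g(ν). Hence πg contradicts item 5, and K̂ is a counter-model. ∎

## Appendix B. Proofs

### B.1 Upper bounds

**Proof of Theorem 2(a).** Combine Lemma 1 with the Fact. ∎

**Proof of Theorem 2(b).** We give a polynomial certificate for condition (ii) of Lemma 1. It is a form of the tree blocking used for description logics [12].

For a negated atom ν, let x_ν be its quantified variable, or any of its variables if it has none. Let ν[v] be the fact obtained by putting v for x_ν and the entries of t̄ for the other variables. We allow additional unary facts Abs_ν(v), called *marks*, which claim that ν[v] is absent. A *violation* is one of the following:

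- a match of a right-hand side whose frontier tuple is not a trigger;
- a match contradicting (S3) or (S4);
- a match g of Q⁺, ignoring annotations and sending the free variables to t̄, such that all marks Abs_ν(g(x_ν)) are present.

Each violation involves at most n facts, for a constant n ≥ 1. Call a homomorphism *faithful* if it fixes D, keeps anonymous values anonymous, and is injective on the entries of each fact. Faithful homomorphisms preserve violations.

To *expand* a value v is to attach to it, for each ν, either the mark Abs_ν(v) or a block containing ν[v] with some annotation. The other anonymous values of each such block are fresh, and are the *children* of v. A *k-tree* results from an anonymous root by k rounds of expansion. For fixed k these trees have bounded size, so there are polynomially many up to renaming of anonymous values.

A *top* consists of one block for each trigger, with fresh anonymous values, and an expansion of each named value. A *certificate* consists of a top, a set 𝒯 of n-trees, and a tree τ(v) ∈ 𝒯 for each anonymous value v of the top, subject to two conditions:

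1. In each member of 𝒯, the (n−1)-tree below each child of the root is the truncation of a member of 𝒯.
2. There is no violation in the instance C formed by the top, a copy of τ(v) rooted at each v, and one further copy of each member of 𝒯. Different copies share only named values.

Certificates have polynomial size and can be checked in polynomial time.

*From a counter-model to a certificate.* Let K be a counter-model satisfying (S4), and add all true marks on its values and on D. There is no violation. Unravel K by copying a block for each trigger and then expanding every value forever, each time copying a mark or a block of K. The result maps faithfully to K. Its top and the n-trees below its anonymous values form a certificate.

*From a certificate to a counter-model.* Start with the top. Expand each anonymous value v as the root of τ(v) is expanded, and use condition 1 to choose τ for its children. Continuing forever gives an instance U. By induction on k ≤ n, the k-tree below v in U is the truncation of τ(v) to depth k.

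Consider at most n facts of U that are connected through anonymous values. An anonymous value occurs only in the block that created it and in its own expansion. So these facts lie within the n-tree below one value, or within the top and the n-trees below its values. In both cases they map faithfully to C. Treating connected components separately, any violation in U would map to a violation in C. Hence U has none.

Without its marks, U therefore satisfies (S1)–(S4). Every value has been expanded, so each absent fact ν[v] is marked. A witness for Q would thus be a violation. This proves (ii). ∎

**Proof of Theorem 2(c).** Substituting t̄ turns the negated atoms into facts. A counter-model is a solution that has no match of Q⁺ for t̄, or that contains one of these facts.

Let T₀ contain one block per trigger, with fresh nulls for the existential variables. There are polynomially many ways to choose a trigger and an atom of its right-hand side that can produce a negated fact. For each choice, extend T₀ by the most general block that produces the fact in this way.

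Let T be T₀ or one of these extensions, and chase it with the aegds. If the chase fails, then T has no homomorphism fixing dom(I) into an annotated solution. Otherwise the result T′ maps into every annotated solution into which T maps. At density 1, all matches in T′ have their frontier values in dom(I), so these homomorphisms preserve frontier tuples. Hence T maps into an annotated solution exactly when T′, with nulls read as new constants, is one.

This decides whether some solution contains a negated fact. Moreover, T₀ maps into every annotated solution. So Q⁺ fails for t̄ in some solution exactly when T₀′ is a solution in which it fails. ∎

### B.2 The difference queries

**Proof of Proposition 1.** It is NP-complete whether the nonempty edge set E of a bipartite graph is a union of at most k complete bipartite subgraphs, where 1 ≤ k ≤ |E| [18]. Take

$$P(x,y,c)\leftrightarrow U(x,z)\wedge V(y,z)\wedge R(z)\wedge S(c),$$

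with source relation E × {1,…,k}. In every solution S = {1,…,k}, and the values in R index complete bipartite subgraphs whose union is E. Every such indexed family of nonempty subgraphs gives a solution. So a solution with R ⊆ S exists exactly when k subgraphs suffice. ∎

**Proof of Theorem 3.** We reduce from a game.

*The game.* A game has finite sets C of cells and Γ of symbols, and two sets M₀, M₁ of moves. For each move m and cell c it has a nonempty relation $\rho_{m,c}\subseteq\Gamma\times\Gamma$. A *configuration* is a map C → Γ. Write f →ₘ g if $(f(c),g(c))\in\rho_{m,c}$ for all c.

A set W of configurations is *closed* if for all f ∈ W and d ∈ {0,1} there are m ∈ M_d and g ∈ W with f →ₘ g. The question is whether a given configuration f₀ lies in a closed set.

This question is EXPTIME-hard. By [6], it suffices to simulate an alternating polynomial-space machine with binary branching, all of whose computations halt. Use its tape cells and one cell holding the state and head position. A transition at a given head position is a move that tests and rewrites two cells and preserves the others. The two transitions of a universal state go into M₀ and M₁ respectively. Those of an existential state go into both sets. Accepting states have an idle move in both sets, and rejecting states have no move. Then f₀ lies in a closed set exactly when the machine accepts.

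Condition (S1) will require every source tuple to be used, so we pad the game. Assume 0,1 ∈ Γ. Add two cells e₁, e₂, which hold 0 in f₀ and are preserved by all old moves. Call f *free* if f(e₁) = 1 or f(e₂) = 1. Add three moves to both sets:

- *escape₁* and *escape₂*, where *escape_j* has the relation {1} × Γ at e_j and Γ × Γ elsewhere;
- *start*, which has the relation {(1, f₀(c))} at each cell c.

The new moves apply only to free configurations, so the answer is unchanged. Adding all free configurations to a closed set keeps it closed.

*The mapping.* The source atom P lists all variables of the following right-hand side except z₁ and z₂:

$$E(k,m,z_1,z_2)\wedge Tok(k,c,t_1,t_1',t_2,t_2')\wedge\gamma_1\wedge\gamma_2,$$

$$\gamma_i=U_i(c,s_i,z_i)\wedge U_i'(c,s_i',z_i)\wedge S^i(t_i,z_i)\wedge R^i(t_i',z_i).$$

This abd is simple and has cardinality 2.

Call the elements of {1,2} × {0,1} *channels*. Fix a permutation σ of the pairs (channel, cell) that consists of a single cycle. The source relation contains all tuples such that:

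- k = (j,d) is a channel, m ∈ M_d and c ∈ C;
- $(s_j,s_{3-j})\in\rho_{m,c}$, and sᵢ′ = sᵢ for i = 1,2;
- tᵢ = ⟨i,(k,c)⟩ and tᵢ′ = ⟨i,σ(k,c)⟩ for i = 1,2, each bracket being one constant.

It has polynomial size. We show that a solution with R ⊆ S exists exactly when f₀ lies in a closed set. Since EXPTIME is closed under complement, this proves the theorem.

*From a solution to a closed set.* Let K be an annotated solution with R ⊆ S in |K|. Let Zᵢ be the set of values of zᵢ in its matches.

Suppose that a match has zᵢ = v and the pair (k,c). Then R(⟨i,σ(k,c)⟩, v) holds, and so does the corresponding S-fact. By (S2) that fact lies in a match, and the component i of its first entry forces the annotation i. This match has zᵢ = v and the pair σ(k,c). Going around the cycle, each v ∈ Zᵢ is the value of zᵢ in a match for every pair (k,c).

In particular, for each cell c there is a fact Uᵢ(c,s,v). The symbol s is unique, since substituting a second one into a match would give a match with sᵢ ≠ sᵢ′. These facts define a configuration $f_{i,v}$.

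Take any fact E(k,m,v₁,v₂), with k = (j,d), and any cell c. For i = 1,2, take the image of γᵢ under a match with zᵢ = vᵢ and the pair (k,c). Together with the E-fact and the Tok-fact for (k,c), these images form a match. Applying (S1) for every c gives m ∈ M_d and

$$f_{j,v_j}\to_m f_{3-j,\,v_{3-j}}.$$

Each v ∈ Zᵢ occurs as zᵢ in E-facts with channels (i,0) and (i,1). So the configurations $f_{i,v}$ form a closed set. By (S1) some E-fact carries the move *start*, so this set contains f₀.

*From a closed set to a solution.* Let W be closed and contain f₀ and all free configurations. Use its members as constants. Call an assignment *intended* if its frontier tuple is in the source, z₁,z₂ ∈ W, sᵢ = zᵢ(c) for i = 1,2, and $z_j\to_m z_{3-j}$, where k = (j,d). Let K be the union of the blocks of the intended assignments.

Every match in K is intended. Its E-fact guarantees the move, its Uᵢ- and Uᵢ′-facts give the true symbols, and its Tok-fact gives the correct values of tᵢ and tᵢ′.

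Every source tuple has a match. For *start*, use the all-ones configuration and f₀. For another move m, the tuple prescribes the symbols at one cell c. Choose e ∈ {e₁,e₂} different from c and use the pair $(1,1)\in\rho_{m,e}$ there. At the remaining cells use any allowed pairs. Both resulting configurations are free, and so belong to W.

Thus K is an annotated solution. Each f ∈ W has an outgoing move within W in each M_d. It also has an incoming one, namely an escape from the all-ones configuration. So S(⟨i,(k,c)⟩, f) holds for all i, k, c and all f ∈ W, and R ⊆ S. ∎

### B.3 The product query

We first prove the covering property announced in Section 4.2. It is related to the analysis of surjective hyper-endomorphisms in [15].

**Lemma 2.** *Let T be a finite set of at least two types. Let X₁, X₂, Y₁, Y₂ be possibly overlapping sets, each with its own surjective type map to T. Suppose that N₁ ⊆ X₁ × Y₁ contains only pairs of different types, that N₂ ⊆ X₂ × Y₂ contains only pairs of equal types, and that*

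$$(X_1\cup X_2)\times(Y_1\cup Y_2)\subseteq N_1\cup N_2.\tag{1}$$

*Then N₁ contains all pairs of X₁ × Y₁ of different types, and N₂ contains all pairs of X₂ × Y₂ of equal types.*

*Proof.* Write Xᵢᵃ and Yᵢᵃ for the classes of type a. The nonempty product X₁ᵃ × Y₁ᵃ avoids N₁, so it lies in N₂. Hence there is a type σ(a) with $X_1^a\subseteq X_2^{\sigma(a)}$ and $Y_1^a\subseteq Y_2^{\sigma(a)}$.

For u ∈ X₂ choose v ∈ Y₂ of another type. Then (u,v) ∉ N₂, so (u,v) ∈ N₁ and u ∈ X₁. Thus X₁ = X₂, and likewise Y₁ = Y₂. It follows that σ is surjective, hence bijective. So a pair has equal types under the first typing exactly when it does under the second. Each pair is therefore allowed in exactly one Nᵢ, and by (1) it belongs to that one. ∎

**Proof of Theorem 4.** A Wang tile has a label on each of its four sides, and in a tiling adjacent tiles agree on their common side. It is undecidable whether a finite set of Wang tiles admits a tiling of ℤ² that is periodic in both directions [8].

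*The mapping.* Let ū range over the six tuples x₁, x₂, y₁, y₂, x₁y₁, x₂y₂. The source atom P lists the twelve variables $c_{\bar u},c'_{\bar u}$, and the right-hand side is

$$H(x_1,x_2)\wedge V(y_1,y_2)\wedge\bigwedge_{i=1,2}\big(A^i(x_i)\wedge B^i(y_i)\wedge N^i(x_i,y_i)\big)\wedge\bigwedge_{\bar u}\big(C_{\bar u}(c_{\bar u},\bar u)\wedge C'_{\bar u}(c'_{\bar u},\bar u)\big).$$

This abd is simple and has cardinality 2. For a finite set Π of 6-tuples, let I_Π be the source instance obtained by writing each entry twice, as $c_{\bar u}$ and as $c'_{\bar u}$.

A *frame* consists of:

- four finite sets X₁, X₂, Y₁, Y₂, called *roles*;
- *links* H ⊆ X₁ × X₂ and V ⊆ Y₁ × Y₂, and relations Nᵢ ⊆ Xᵢ × Yᵢ;
- a coloring of each of X₁, X₂, Y₁, Y₂, N₁, N₂.

The roles may overlap, and an element is always considered in a given role. A *square* is a tuple (u₁,u₂,v₁,v₂) with H(u₁,u₂), V(v₁,v₂), N₁(u₁,v₁) and N₂(u₂,v₂). Its six colors form its *pattern*. In a frame, every element, link and Nᵢ-pair is required to lie on a square.

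The annotated solutions for I_Π are exactly the frames whose set of patterns is Π, with Xᵢ = Aⁱ, Yᵢ = Bⁱ and Nᵢ = Nⁱ. Indeed, colors exist by (S2). They are unique, because substituting a second color into a match would give $c_{\bar u}\ne c'_{\bar u}$. So matches correspond to squares. The query Q_× fails exactly when (1) holds.

*The colors.* Let T = {0,1,2,3}. An element color is either *regular* or *auxiliary*, and is a pair (a,Δ). Here a ∈ T is the type of the element, and Δ ⊆ T is the set of types to which it may be linked. Each role has four auxiliary *hub* colors (a,T), one for each a ∈ T. Its other colors are listed below.

| Role | Regular colors | Other auxiliary colors |
|---|---|---|
| X₁ | (0,{0,1}), (1,{0,1}) | (0,{0,2}), (0,{1,2}) |
| Y₁ | (2,{0,1}), (3,{0,1}) | (2,{0,2}), (2,{1,2}) |
| X₂ | (0,{0,1}), (1,{0,1}) | (a,{2}), (a,{3}) for a = 0,1 |
| Y₂ | (0,{2,3}), (1,{2,3}) | (a,{0}), (a,{1}) for a = 0,1 |

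A regular element of type a has a *phase* in ℤ₄. It is 2a in the roles X₁, Y₁ and 2a+1 in the roles X₂, Y₂. Name the east, west, north and south sides of a tile (1,1), (−1,−1), (1,−1) and (−1,1), respectively.

The pattern of a square (u₁,u₂,v₁,v₂) is *legal* if:

- **(L1)** each element has a color of its role, the N₂-pair is colored by a tile, and the N₁-pair by a side label;
- **(L2)** u₁ and v₁ have different types, and u₂ and v₂ have equal types;
- **(L3)** u₁ and u₂ are both regular or both auxiliary, and the type of each is in the set Δ of the other; the same holds for v₁ and v₂;
- **(L4)** if all four elements are regular, then the color of (u₁,v₁) is the label of the tile of (u₂,v₂) on the side (phase(u₁) − phase(u₂), phase(v₁) − phase(v₂)).

Call Π *admissible* if its patterns are legal and every color of every role occurs in that role in some pattern. There are finitely many admissible sets, and they can be listed from the tile set. We show that a periodic tiling exists exactly when, for some admissible Π, the query Q_× is not certain on I_Π. An algorithm for EVAL(Σ,Q_×) would then decide the tiling problem.

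*From a frame to a tiling.* Take a frame that satisfies (1) and has an admissible set of patterns. The hubs make all four type maps surjective. By Lemma 2, N₁ and N₂ contain all pairs permitted by (L2).

We claim that each regular element is linked to regular elements of both types in its set Δ.

- Let u₁ ∈ X₁ be regular and d ∈ {0,1}. Take v₁ ∈ Y₁ of color (2,{d,2}). The pair (u₁,v₁) is in N₁, so it lies on a square. The common type of u₂ and v₂ belongs to {0,1} ∩ {d,2}, so it is d. For a regular element of Y₁, use the color (0,{d,2}) of X₁ in the same way.
- Let u₂ ∈ X₂ be regular of type a, and d ∈ {0,1}. Take v₂ ∈ Y₂ of color (a,{d}). The pair (u₂,v₂) is in N₂, so it lies on a square. There v₁ has type d, so u₁ has type 1−d. For a regular element of Y₂, use the colors (a,{2}) and (a,{3}) of X₂.

The neighbors found are regular by (L3), which proves the claim. In particular, each regular element has a regular neighbor of the next phase.

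The frame is finite, so following these neighbors leads into a cycle. We obtain periodic sequences (uₘ) and (vₙ), indexed by ℤ, in which consecutive elements are linked and each phase is the index modulo 4.

For (p,q) ∈ ℤ² put

$$m=2p+2q+1,\qquad n=2p-2q+1.\tag{2}$$

These numbers are odd and congruent modulo 4, so (uₘ,vₙ) ∈ N₂. Place its tile at (p,q).

Every pair with two even indices is in N₁, since its types lie in {0,1} and {2,3} respectively. By (L4), the color of $(u_{m+1},v_{n+1})$ is both the east label at (p,q) and the west label at (p+1,q). Likewise, the color of $(u_{m+1},v_{n-1})$ is both the north label at (p,q) and the south label at (p,q+1). This is a tiling, and it is periodic in both directions.

*From a tiling to a frame.* Let the tiling have period λ in both directions. For $m\in\mathbb Z_{4\lambda}$ create regular elements uₘ and vₘ of phase m mod 4. They belong to X₁ and Y₁ for even m, and to X₂ and Y₂ for odd m. Link consecutive elements. Add one element for each auxiliary color of each role, and link auxiliary elements whenever (L3) permits. Let N₁ and N₂ contain all pairs permitted by (L2).

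The types of the neighbors of each element now form exactly its set Δ. For auxiliary elements this is ensured by the hubs. We check that everything lies on a square:

- an N₁-pair does, because every set Δ of role X₁ meets every set Δ of role Y₁;
- an N₂-pair does, because no singleton is a set Δ of both X₂ and Y₂, so neighbors of different types can be chosen;
- a link does, together with two suitable hubs on the other side;
- an element does, because it lies on a link.

The regular pairs of N₂ are those of the form (2). Color each by the tile at (p,q), which is well defined by periodicity. For even m and n, exactly two of the four pairs (m±1, n±1) have the form (2). They carry adjacent tiles, and we color (uₘ,vₙ) by the label of their common side. Color the remaining pairs by arbitrary tiles and labels. The resulting set of patterns is admissible.

It remains to ensure (1). Duplicating an element within its role, with its color, links and colored pairs, gives a frame with the same patterns. Duplicate elements until X₁ and X₂ have equally many elements of each type, and likewise Y₁ and Y₂. Then rename the elements of X₂ and Y₂ so that X₁ = X₂ and Y₁ = Y₂, with the same types. Pairs of different types are in N₁ and pairs of equal types are in N₂, so (1) holds. ∎

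### B.4 The classification

**Proof of Theorem 1.** The upper bounds are given by Theorem 2.

In case 2, choose a negated atom ν with a quantified variable x, and put Z = {x} and Q₀ = Q₁. In case 3, choose ν with a negated pair Z = {x,y}, and put Q₀ = Q₂. In case 4, choose ν with a negated pair Z = {x,y} that is not joined, and put Q₀ = Q_×. Take the hard simple abd for Q₀, with its relation symbols renamed apart from those of Q.

For each positive atom L of Q, choose a positive atom L₀ of Q₀ that contains all the Z-variables of L. In case 4 this is possible because the pair is not joined. For L = ν, let L₀ be the negated atom of Q₀.

Add a frontier variable o to the source atom, and a new atom O(o) to the right-hand side. In the source instances, fill the new column with one constant 0. For each L as above and each annotated occurrence of the symbol of L₀ in the abd, add a copy of L with the same annotation. In this copy, replace the Z-variables by the corresponding variables of that occurrence, and all other variables by o.

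Since Q is self-join-free, the new abd is simple and has the same cardinality. Apart from o, each added copy uses only variables of one old atom. By (S1) and (S2), the annotated solutions are therefore the old ones, extended by O(0) and by projections of old relations padded with 0. The negated relations of Q other than that of ν are empty.

In each such solution, Q holds on the all-zero tuple exactly when Q₀ holds. In one direction, a witness for Q₀ extends to Q by setting all variables outside Z to 0. In the other, safety forces a witness for Q to be 0 outside Z. Each positive atom of Q₀ was chosen for some L with exactly the same Z-variables, by safety in cases 2 and 4 and by joinedness in case 3. The atom ν contains all of Z. So the witness restricts to one for Q₀.

The lower bounds now follow from Proposition 1 and Theorems 3 and 4. ∎

**Proof of Proposition 2.** Let the abd be P(x̄) ↔ ∃z̄ β. Obtain β′ from β by erasing the annotations, and β″ by replacing each annotated symbol with its own new symbol. Take the tgd P(x̄) → ∃z̄ (β′ ∧ β″).

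By Definition 3 of [17], its inference-based solutions are the unions J of images of the head with two properties. First, the frontier tuples of these images are exactly the tuples of P. Second, every match of the head in J that uses a *weakly inferred* fact has its frontier tuple in P. A fact is weakly inferred if it is produced only by atoms containing an existential variable.

Every match uses such a fact, because z̄ is nonempty and each symbol of β″ occurs once. Also, every match of β″ in J is a match of β′. Hence the solutions are exactly the instances consisting of an annotated solution K, written in the new symbols, together with |K|. ∎

### B.5 Cardinality 1

**Proof of Theorem 5.** For hardness, take the abd of Proposition 1 and replace R(z) ∧ S(c) by A(z) ∧ B(o) ∧ N(c,o). Here o is a new frontier variable with a single value in the source.

For the upper bound, we show that every counter-model K yields one of polynomial size. Such an instance can be guessed and checked in polynomial time.

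Choose one match in K for each trigger. The union K₀ of their blocks is an annotated solution. If it has no A-fact or no B-fact, we are done. Otherwise pick facts A(a₀) and B(b₀) of K₀. Since $A^K\times B^K\subseteq N^K$, the symbol N occurs in Σ. It occurs exactly once, say as N(u,v) in the abd ξ.

Let Z₀ = dom(I) ∪ dom(K₀). For $a\in A^K\cap Z_0$ and $b\in B^K\cap Z_0$, choose a match $h_{a,b}$ of ξ in K with u ↦ a and v ↦ b. Let Z₁ consist of Z₀ and the values of these matches. Let p and p′ be the identity on Z₀, and let them send all other values to a₀ and b₀ respectively.

For the remaining pairs with $a\in A^K\cap Z_1$ and $b\in B^K\cap Z_1$, obtain $h_{a,b}$ from $h_{p(a),p'(b)}$ by resetting u to a and v to b. No frontier value changes: if u is a frontier variable then $A^K\subseteq Z_0$, and similarly for v. If u and v are the same variable, then $A^K=B^K=\{a_0\}$ and there are no remaining pairs.

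Let K′ be the union of K₀ and the blocks of all the $h_{a,b}$. It has polynomial size.

Applying p to the value of u and p′ to the value of v turns each chosen assignment for ξ into a match in K. Every relation symbol occurs only once in Σ, so, atom by atom, the same operation turns every match of ξ in K′ into a match in K. It preserves the frontier tuple. The facts of the other abds come from K₀. So K′ is an annotated solution.

Finally, suppose that the atom over A belongs to ξ. If its variable is u or v, then the A-fact of $h_{a,b}$ also belongs to any block of K through N(a,b). Otherwise it is the A-fact of $h_{p(a),p'(b)}$. If the atom belongs to another abd, all A-facts of K′ are in K₀. In every case $A^{K'}\subseteq A^K\cap Z_1$, and likewise $B^{K'}\subseteq B^K\cap Z_1$. By construction, the relation N of K′ contains the product of these two sets. So K′ is a counter-model. ∎
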